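# How Many Tasks Does Bayesian MAML Need? Dimension-Free Task Complexity for Arbitrary Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meta learning uses many small tasks to learn how to adapt to a new one. Bayesian MAML is reported to overfit less than MAML, but the existing proof of its advantage covers only linear regression. We determine the worst-case number of tasks that Bayesian MAML with exact inference needs, over all models with bounded log loss. We assume neither convexity nor continuity, and the number of parameters is unrestricted. Suppose that each task has $N$ examples, $N_2$ of them for validation, and that the learned Gaussian prior is within KL divergence $K$ of a reference. Statistical error $\varepsilon$ takes $\Theta(KN/(N_2\varepsilon^2))$ tasks when the prior mean is learned. It takes $\Theta(KN^2/(N_2\varepsilon^2))$ tasks when the covariance is learned too, up to a factor $\log N$ if $N_2>N/\log N$. For non-Gaussian priors the requirement becomes exponential in $N$. For MAML and implicit MAML it can grow linearly with the dimension, however they are meta-trained. The main tool is an expansion of the log evidence in bounded functions of samples from the prior.

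## 1 INTRODUCTION

Model-agnostic meta learning (MAML) learns an initialization from which a few gradient steps solve a new task (Finn et al., 2017). Implicit MAML (iMAML) replaces these steps by a regularized minimization (Rajeswaran et al., 2019). Bayesian MAML (BaMAML) learns a prior and adapts by Bayes' rule (Grant et al., 2018; Yoon et al., 2018). The prior is often a Gaussian with learned mean and variances (Ravi and Beatson, 2019; Nguyen et al., 2020). A main motivation for the Bayesian version is that MAML overfits when a large network is trained on little data.

Chen and Chen (2022) compared the methods in meta linear regression. There the statistical errors have the same order, and BaMAML has the smaller constant. Their analysis uses closed-form solutions and a number of tasks at least proportional to the dimension. They left overparameterized neural networks to future work. This raises the following question:

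> *Does Bayesian adaptation itself prevent meta overfitting, whatever the model, and how many tasks does it need?*

The answer is not evident. After $N$ examples, a posterior can concentrate on a set of prior mass $e^{-N}$. A meta learner might hide the training tasks in such sets at almost no cost in KL divergence, and we show that general priors allow this. Gaussian priors allow it only to a polynomial extent, which we determine in Table 1.

**Table 1.** Worst-case number of tasks needed for statistical error $\varepsilon$. The loss range is constant, $\varepsilon$ is below an absolute constant, and $K$ is as in Theorem 3.

| Adaptation | Learned object | Number of tasks |
|---|---|---|
| MAML, iMAML | initialization in $\mathbb R^d$ | $\Omega(d)$ |
| Bayes' rule | arbitrary prior with KL at most 1 | $e^{\Omega(N)}$ |
| BaMAML | Gaussian mean | $\Theta\big(KN/(N_2\varepsilon^2)\big)$ |
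| BaMAML | Gaussian mean and covariance | $\Theta\big(KN^2/(N_2\varepsilon^2)\big)$, up to $\log N$ if $N_2>N/\log N$ |

### 1.1 Related Works

**Theory of meta learning.** Precise results are available for linear models (Bai et al., 2021; Konobeev et al., 2021; Chen and Chen, 2022). They include overparameterized models (Chen et al., 2022) and learned covariances (Jin et al., 2024). Denevi et al. (2019) give dimension-free bounds for linear predictors with convex Lipschitz losses. Saunshi et al. (2020) prove an $\Omega(d)$ lower bound on the number of examples in a new task. Our lower bounds concern the number of tasks.

**Bayesian meta learning.** PAC-Bayes analyses allow general models. They control a prior or an algorithm drawn at random from a hyper-posterior (Pentina and Lampert, 2014; Amit and Meir, 2018; Rothfuss et al., 2021; Ding et al., 2021; Farid and Majumdar, 2021; Zakerinia et al., 2024). Adding Gaussian noise to the prior mean gives a dimension-free complexity term, but the guarantee is then for the perturbed prior. For learned means and variances, Riou et al. (2023) obtain a meta-level term of order $d/T$ from $T$ tasks. This decays faster in $T$ than ours, but gives nothing when $T<d$.

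The BaMAML objective is the conditional marginal likelihood studied by Lotfi et al. (2022). We know of no earlier dimension-free bound for its minimizer in general models, and of no matching lower bound.

**Techniques.** Morningstar et al. (2022) apply PAC-Bayes inequalities to functions of several parameter samples. Their Monte Carlo average would need $e^{\Omega(N)}$ samples here. We replace it by the classical unbiased estimator of a Gaussian law (Ghurye and Olkin, 1969) and telescope over the number of samples, as in multilevel Monte Carlo (Giles, 2008). One step of the telescope turns out to be a random hyperplane section of a sphere. Klartag and Regev (2011) analyzed central sections by hypercontractivity, in work on communication complexity. Lemma 2 adapts their method to slightly off-center sections and to the logarithm.

### 1.2 Our Contributions

**C1)** We expand the log evidence under any Gaussian prior in a series of bounded functions of prior samples (Theorem 1). This bounds the statistical error of BaMAML for every model, in any dimension (Theorem 2).

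**C2)** We prove matching lower bounds, apart from the logarithm in Table 1, and show that the bounds fail for general priors (Theorem 3). We also show that averaging over priors beats every rule that selects one from the class (Theorem 4).

**C3)** We give a model in which MAML and iMAML have optimal population risk but need $\Omega(d)$ tasks to approach it. BaMAML comes close to the same risk with a number of tasks independent of $d$ (Theorem 5).

## 2 PROBLEM DEFINITION AND SOLUTIONS

We first define the methods. We then state the expansion that takes the place of closed-form solutions. Throughout, $c$ and $C$ are positive absolute constants, and $\pi(h)=\int h\,d\pi$.

### 2.1 Problem Setup

Tasks $\tau$ are drawn independently from a distribution $\mathcal T$. Task $\tau$ supplies a dataset $\mathcal D_\tau$ of $N$ i.i.d. pairs $(x_n,y_n)$. The first $N_1\ge0$ are for training and the other $N_2\ge1$ are for validation. The split ratio is $s=N_1/N$. A *model* is any jointly measurable conditional density $p(y\mid x,\theta)$ with $\theta\in\mathbb R^d$. It may be misspecified.

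**Assumption 1 (Bounded loss).** For some $b\ge1$, we have $e^{-b}\le p(y\mid x,\theta)\le1$ for all $\theta$ and all pairs $(x,y)$ that can be observed.

Corollary 1 relaxes this assumption.

**Methods.** A point estimate method $\mathcal A$ maps an initialization $\theta_0$ and the training data to a parameter $\hat\theta_\tau$. MAML takes gradient steps from $\theta_0$ on the average training log loss. iMAML minimizes that loss plus $\lambda\|\theta-\theta_0\|^2$, with $\lambda>0$. The meta-test risk is
$$\mathcal R^{\mathcal A}(\theta_0)=\mathbb E[-\log p(y\mid x,\hat\theta_\tau)],$$
where $(x,y)$ is a fresh example from the task.

For a dataset $\mathcal D$, write
$$h^{\rm trn}_{\mathcal D}(\theta)=\prod_{n\le N_1}p(y_n\mid x_n,\theta),\qquad h^{\rm all}_{\mathcal D}(\theta)=\prod_{n\le N}p(y_n\mid x_n,\theta).$$
As in Chen and Chen (2022), BaMAML scores a prior $\pi$ by the posterior predictive likelihood of the validation labels:
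$$\ell(\pi,\mathcal D)=\frac1{N_2}\Big(\log\pi(h^{\rm trn}_{\mathcal D})-\log\pi(h^{\rm all}_{\mathcal D})\Big)\in[0,b].\tag{1}$$
The posterior is exact, as it is in their linear analysis. The empirical loss and the meta-test risk are
$$\mathcal L^{\rm ba}(\pi)=\frac1T\sum_{\tau=1}^T\ell(\pi,\mathcal D_\tau),\qquad\mathcal R^{\rm ba}(\pi)=\mathbb E\,\ell(\pi,\mathcal D_\tau).$$
BaMAML returns a minimizer $\hat\pi$ of $\mathcal L^{\rm ba}$ over a class $\Pi$ of priors.

### 2.2 The Log Evidence under a Gaussian Prior

Fix $\pi_0=\mathcal N(0,\gamma^{-1}I)$. Let $\mathcal G_1$ be the set of Gaussians with covariance $\gamma^{-1}I$, and $\mathcal G_2$ the set of all nondegenerate Gaussians. For $K>0$ put
$$\mathcal G_j(K)=\{\pi\in\mathcal G_j:\ \mathrm{KL}(\pi\|\pi_0)\le K\}.$$
Thus $\mathcal G_1(K)$ is the ball $\gamma\|\theta_0\|^2\le2K$ of prior means. An affine change of parameters turns a model into another model. The reference may therefore be any fixed nondegenerate Gaussian, such as one centered at pretrained weights.

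Let $W$ be a $d\times k$ matrix with column average $\bar w$. Define a probability measure $\nu_W$ on $\mathbb R^d$ as follows.

- For $j=1$, let $\nu_W=\mathcal N\big(\bar w,(1-1/k)\gamma^{-1}I\big)$.
- For $j=2$, let $\nu_W$ be the law of $Wu$, with $u$ uniform on the sphere $U_k=\{u\in\mathbb R^k:\sum_iu_i=1,\ \|u\|=1\}$.

For an integer $A\ge1$, set $\kappa_1=2$ and $\kappa_2=\lceil C_0A\log(eA)\rceil$, where $C_0$ is the absolute constant of Lemma 2.

**Theorem 1 (Expansion of the log evidence).** *Let $j\in\{1,2\}$, and let $h:\mathbb R^d\to[e^{-A},1]$ be measurable. There are functions $g_i^h$ on $\mathbb R^{d\times(i+1)}$, for $i\ge\kappa_j$, with*
$$0\le g_i^h\le CA^j/i^2,$$
*such that for every $\pi\in\mathcal G_j$ and every $k\ge\kappa_j$,*
$$\log\pi(h)=\mathbb E_{W\sim\pi^{\otimes k}}\log\nu_W(h)+\sum_{i\ge k}\pi^{\otimes(i+1)}(g_i^h).\tag{2}$$

Neither $\nu_W$ nor $g_i^h$ depends on $\pi$, so each term of (2) is linear in a power of $\pi$. The series is at most $CA^j/k$. Hence $O(A^2)$ samples from an unknown Gaussian determine $\log\pi(h)$ up to a constant expected error, in any dimension.

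## 3 META-TEST RISK ANALYSIS

The meta-test risk splits into two parts:
$$\mathcal R^{\rm ba}(\hat\pi)=\underbrace{\inf_{\pi\in\Pi}\mathcal R^{\rm ba}(\pi)}_{\text{optimal population risk}}+\underbrace{\mathcal R^{\rm ba}(\hat\pi)-\inf_{\pi\in\Pi}\mathcal R^{\rm ba}(\pi)}_{\text{statistical error }\mathcal E(\hat\pi)}.$$
A classical argument handles the first part. Our main results concern the second.

### 3.1 Optimal Population Risk Analysis

Let $H$ be the conditional entropy of $y$ given $x$ and the task, assumed finite. Consider any point estimate method $\mathcal A$, run on a training set of any size. With independent noise $\xi\sim\pi_0$, define
$$\mathcal R_\gamma^{\mathcal A}(\theta_0)=\mathbb E[-\log p(y\mid x,\hat\theta_\tau+\xi)]+\frac{\gamma}{2N}\,\mathbb E\|\hat\theta_\tau-\theta_0\|^2.$$
The next statement is the usual redundancy bound for Bayesian mixtures (see Kakade and Ng, 2004), written for a train-validation split.

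**Proposition 1 (Population risk).** *For every $\mathcal A$ and $\theta_0$,*
$$\mathcal R^{\rm ba}\big(\mathcal N(\theta_0,\gamma^{-1}I)\big)-H\le\frac{\mathcal R_\gamma^{\mathcal A}(\theta_0)-H}{1-s}.$$

So BaMAML competes with every method that adapts by a short move to a solution that tolerates weight noise.

### 3.2 Statistical Error Analysis

Define
$$\Gamma_1=\frac N{N_2},\qquad\Gamma_2=bN\Big(\frac N{N_2}+\log(ebN)\Big).$$

**Theorem 2 (Statistical error of BaMAML).** *Suppose Assumption 1 holds, and let $j\in\{1,2\}$. For every task distribution, with probability at least $1-\delta$,*
$$\sup_{\pi\in\mathcal G_j(K)}\big|\mathcal R^{\rm ba}(\pi)-\mathcal L^{\rm ba}(\pi)\big|\le Cb\sqrt{\frac{\Gamma_jK+\log(2/\delta)}T}.\tag{3}$$
*Moreover, BaMAML over any closed class $\Pi\subseteq\mathcal G_j(K)$ satisfies*
$$\mathbb E\,\mathcal E(\hat\pi)\le Cb\sqrt{\Gamma_jK/T}.$$

The model enters only through $b$. There is no dependence on width, depth, Lipschitz constants, or the condition number of the learned covariance.

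For example, let BaMAML learn a mean of norm at most $R$. Proposition 1 and Theorem 2 give
$$\mathbb E\,\mathcal R^{\rm ba}(\hat\pi)-H\le\inf_{\mathcal A,\ \|\theta_0\|\le R}\frac{\mathcal R_\gamma^{\mathcal A}(\theta_0)-H}{1-s}+CbR\sqrt{\frac{\gamma}{(1-s)T}}.$$
The infimum includes MAML with any number of steps and with an initialization chosen in full knowledge of $\mathcal T$.

**Corollary 1 (Other losses).**

*(a) Suppose Assumption 1 holds. Let $f_{\mathcal D}:\mathbb R^d\to[0,1]$ be measurable, and let $\psi_{\mathcal D}:[0,1]\to[0,1]$ be 1-Lipschitz. Let the loss be $\psi_{\mathcal D}$ applied to the posterior mean of $f_{\mathcal D}$ given the training data. Then (3) holds with $N_2$ replaced by 1 in $\Gamma_j$.*

*(b) In place of Assumption 1, suppose that $p\le1$ and that $\mathbb E_{\theta\sim\pi}[-\log p(y\mid x,\theta)]\le b$ for all $\pi\in\Pi\subseteq\mathcal G_j(K)$ and all observable $(x,y)$. Then (3) holds over $\Pi$ with an extra factor $(1-s)^{-1}$.*

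Part (a) covers the squared error of a bounded posterior mean prediction and the error rate of a posterior draw. Part (b) covers unclipped softmax networks on bounded inputs.

### 3.3 Sharp Statistical Error Analysis

The factors $\Gamma_j$ can grow with $N$, because more data make the posterior sensitive to rarer events under the prior. The next theorem shows that this growth is real.

**Theorem 3 (Lower bounds).** *Let $N_1,N_2\ge1$. In each case below there are a binary classification model with $b=\log4$ and a finite class $\Pi$ with the following property. For every $T$ and every possibly randomized algorithm that returns $\hat\pi\in\Pi$, some task distribution gives*
$$\mathbb E\,\mathcal E(\hat\pi)\ge c\min\{1,\sqrt{V/T}\}.$$

*(a) For $j\in\{1,2\}$ and $K\ge CN_2^2/N^j$, one can take $\Pi\subset\mathcal G_j(K)$ and $V\ge cKN^j/N_2$. For $j=2$ the priors are centered and have diagonal covariance.*

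*(b) For $N\ge7$, one can take $d=1$, non-Gaussian priors with $\mathrm{KL}(\pi\|\pi_0)\le1$, and $V\ge3^{N/2}/(10N)$.*

For constant $b$, part (a) matches Theorem 2 for all $N_1,N_2\ge1$ when $j=1$. When $j=2$ it matches for $N_2\le N/\log N$, and to within a factor $\log N$ in $T$ otherwise. In this sense BaMAML is minimax optimal among rules that select a prior.

At equal KL divergence, learning variances costs about $N$ times as many tasks as learning means. Up to that logarithm, learning correlations costs nothing further in the worst case. Part (b) shows that no bound depending on the prior only through its KL divergence can be polynomial in $N$.

Theorem 1 also yields a predictor that escapes the lower bound by mixing priors. Fix $k$, and regard $W$ as a hyperparameter with hyper-prior $\pi_0^{\otimes k}$. Put
$$q_W(\mathcal D)=\frac{\nu_W(h^{\rm all}_{\mathcal D})}{\nu_W(h^{\rm trn}_{\mathcal D})},\qquad Q_t(dW)\propto\prod_{\tau\le t}q_W(\mathcal D_\tau)\,\pi_0^{\otimes k}(dW),\qquad\bar q=\frac1{T+1}\sum_{t=0}^T\int q_W\,dQ_t.$$
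This is the progressive mixture rule (Catoni, 2004), applied to the priors $\nu_W$. It is a conditional density of the validation labels, with risk $\mathcal R(\bar q)=-N_2^{-1}\mathbb E_{\mathcal D}\log\bar q(\mathcal D)$.

**Theorem 4 (Averaging over priors).** *Suppose Assumption 1 holds. With $A=\lceil bN\rceil$ and $k=\max\{\kappa_j,\lceil\sqrt{A^jT/K}\rceil\}$,*
$$\mathbb E\,\mathcal R(\bar q)-\inf_{\pi\in\mathcal G_j(K)}\mathcal R^{\rm ba}(\pi)\le\frac C{N_2}\Big(\sqrt{\frac{A^jK}T}+\frac{\kappa_jK}T\Big).$$

For constant $b$ and small $\varepsilon$, averaging thus needs $O(KN^j/(N_2^2\varepsilon^2))$ tasks. This is a factor $N_2$ below the lower bound for selection.

## 4 COMPARISON WITH MAML

We now show that gradient and proximal adaptation have no dimension-free guarantee. As is usual for ReLU units, the gradient is set to zero where the loss is not differentiable. Let $\mathcal R^*=\log(4/3)$ and $\gamma=1$.

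**Theorem 5 (Separation).** *For all $N_1,N_2\ge1$ and $d\ge2$ there are a model with $d+1$ parameters and likelihoods in $[1/4,3/4]$, and a family of task distributions, such that the following hold.*

*(a) For every distribution in the family, MAML and iMAML have optimal population risk $\mathcal R^*$, the least value the model allows. One-step MAML attains it with $\|\theta_0\|^2/2\le13N$.*

*(b) Let $T\le d/2$. Take any algorithm that uses $T$ tasks to choose an initialization, together with step sizes and a number of steps for MAML, or with $\lambda$ for iMAML. For some distribution in the family, its expected meta-test risk exceeds $\mathcal R^*+1/20$.*

*(c) For every distribution in the family, BaMAML over $\mathcal G_1(13N)$ satisfies*
$$\mathbb E\,\mathcal R^{\rm ba}(\hat\pi)\le\mathcal R^*+\frac{15}{N_1N_2}+\frac{CN}{\sqrt{N_2T}}.$$

When $N_2=1$, all three methods predict one label from the same $N_1$ examples under the same loss. For large $N_1$, BaMAML is then strictly better over the whole range $CN^2\le T\le d/2$.

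The model is a single clipped linear unit with narrow minima added. The flat region of the unit stalls MAML, and the narrow minima attract iMAML. An initialization can avoid both on every training task, but this does not carry over to new tasks.

## 5 CONCLUSIONS

Bayesian adaptation with a Gaussian prior controls meta overfitting in every model with bounded loss. The number of tasks it needs is set by the KL budget, the task size, the split, and whether the covariance is learned. The advantage over MAML is a better constant in the linear analysis of Chen and Chen (2022). In nonlinear models it can be unbounded.

These results are statistical. They concern exact posteriors and global minimizers, and the lower bounds use constructed models. We do not claim that BaMAML has lower population risk in every model. It remains open whether the logarithm in $\Gamma_2$ is needed, and which variational approximations keep the guarantee.

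# Supplementary Material

We first give the supporting lemmas, then prove the results in the order stated. By rescaling $\theta$, we take $\gamma=1$ throughout.

## A SUPPORTING LEMMAS

We use five standard facts. For (F1)–(F3) see Boucheron et al. (2013).

**(F1) Change of measure.** $\rho(f)\le\mathrm{KL}(\rho\|\pi)+\log\pi(e^f)$.

**(F2) Gaussian concentration.** If $F$ is $L$-Lipschitz and $Z\sim\mathcal N(x,\sigma^2I)$, then $0\le\log\mathbb Ee^{F(Z)}-\mathbb EF(Z)\le\sigma^2L^2/2$.

**(F3) Symmetrization and contraction.** For independent uniform signs $\xi_\tau$, let
$$\mathfrak R(\ell)=\sup_{\mathcal D_1,\dots,\mathcal D_T}\mathbb E\sup_{\pi\in\Pi}\frac1T\sum_\tau\xi_\tau\,\ell(\pi,\mathcal D_\tau).$$
If $\ell\in[0,B]$ has risk $\mathcal R$ and empirical loss $\mathcal L$, then $\mathbb E\sup_\Pi(\mathcal R-\mathcal L)\le2\mathfrak R(\ell)$. With probability at least $1-\delta$,
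$$\sup_\Pi|\mathcal R-\mathcal L|\le2\mathfrak R(\ell)+B\sqrt{\log(2/\delta)/(2T)}.$$
Composing $\ell$ with $L$-Lipschitz maps, which may depend on $\mathcal D$, multiplies $\mathfrak R$ by at most $L$.

**(F4) Funk–Hecke and Laplace formulas** (Atkinson and Han, 2012, Chapter 2). Let $k\ge3$ and $|t|<1$. For $f$ on $S^{k-1}$, let $\mathsf M_tf(y)$ be the average of $f$ over $\{x:\langle x,y\rangle=t\}$. This operator preserves the uniform measure and is a contraction on $L^2$. It multiplies spherical harmonics of degree $m$ by
$$\lambda_m=\mathbb E\big(t+\mathrm i\sqrt{1-t^2}\,\omega\big)^m,$$
where $\omega$ is one coordinate of a uniform point on $S^{k-2}$.

**(F5) Hypercontractivity** (Beckner, 1992). A spherical harmonic $Y$ of degree $m$ satisfies $\|Y\|_q\le(q-1)^{m/2}\|Y\|_2$ for $q\ge2$. Norms are taken under the uniform probability measure.

Nondegenerate Gaussians depend continuously on their parameters in total variation. So all suprema over priors below are measurable, and minimizers over closed subsets of $\mathcal G_j(K)$ exist.

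The first lemma is a known bound (Kakade et al., 2008), applied to product measures.

**Lemma 1 (Linear functionals).** *Suppose $|\varphi_{\mathcal D}|\le B$ on $\mathbb R^{d\times k}$ and $\mathrm{KL}(\pi\|\pi_0)\le K$ on $\Pi$. Then the loss $\pi^{\otimes k}(\varphi_{\mathcal D})$ has $\mathfrak R\le B\sqrt{2kK/T}$.*

*Proof.* Let $S=\sum_\tau\xi_\tau\varphi_{\mathcal D_\tau}$ and $t>0$. By (F1), $t\,\pi^{\otimes k}(S)\le kK+\log\pi_0^{\otimes k}(e^{tS})$ for all $\pi\in\Pi$. Jensen's inequality and $\cosh x\le e^{x^2/2}$ bound the expectation of the last term by $t^2TB^2/2$. Divide by $tT$ and optimize over $t$. ∎

**Lemma 2 (Random sections of a sphere).** *There is an absolute constant $C_0$ with the following property. Let $A\ge1$ be an integer, $k\ge C_0A\log(eA)$, and $\mathsf M=\mathsf M_{-1/k}$. Every measurable $f:S^{k-1}\to[e^{-A},1]$ satisfies*
$$0\le\log\mathbb Ef-\mathbb E\log\mathsf Mf\le CA^2/k^2.$$

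*Proof.* The first inequality is Jensen's. Rescale $f$ so that $\mathbb Ef=1$. Then $e^{-A}\le f\le e^A$. Put
$$\Delta=\mathsf Mf-1,\qquad\eta=44A/k,\qquad t=1/(256\eta).$$
Choose $C_0$ so that $t\ge2\log(eA)$. In particular $t\ge2$ and $\eta\le1/512$. Let $f_m$ be the component of $f$ of degree $m$, so that $\Delta=\sum_{m\ge1}\lambda_mf_m$.

*Eigenvalues.* We have $\lambda_1=-1/k$. Let $\zeta=|-1/k+\mathrm i\sqrt{1-k^{-2}}\,\omega|$, so that $\zeta\le\min\{1,\ 1/k+|\omega|\}$. Since
$$\mathbb E\omega^{2m}\le\frac{(2m-1)!!}{(k-1)^m}\le\Big(\frac m{k-1}\Big)^m,$$
we have $\|\zeta\|_m\le1/k+\sqrt{m/(k-1)}\le2\sqrt{m/k}$. Also $|\lambda_m|\le\mathbb E\zeta^m$, and $\mathbb E\zeta^m$ is nonincreasing in $m$. Therefore
$$|\lambda_m|\le(4m/k)^{m/2}\ \text{ for all }m\ge1,\qquad|\lambda_m|\le(16A/k)^{2A}\ \text{ for }m\ge4A.\tag{4}$$

*Low degrees.* For $1\le m\le4A$, let $q=8A/m\ge2$, with conjugate exponent $q'$. From $\mathbb Ef=1$ and $f\le e^A$ we get $\|f\|_{q'}\le e^{A/q}=e^{m/8}$. Hölder's inequality and (F5) give
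$$\|f_m\|_2^2=\mathbb E[ff_m]\le e^{m/8}q^{m/2}\|f_m\|_2.$$
Hence $\|f_m\|_2\le(11A/m)^{m/2}$. With (4) and $\lambda_1=-1/k$, this yields
$$\|\lambda_mf_m\|_2\le\eta^{m/2}\quad(1\le m\le4A),\qquad\|\lambda_1f_1\|_2\le\eta.\tag{5}$$

*High degrees.* Write $\Delta=\Delta_{\rm lo}+\Delta_{\rm hi}$, where $\Delta_{\rm hi}$ collects the degrees above $4A$. Since $\|f\|_2\le e^{A/2}$, (4) gives $\|\Delta_{\rm hi}\|_2\le\eta^{2A}$. By orthogonality and (5),
$$\mathbb E\Delta^2\le\eta^2+\sum_{m\ge2}\eta^m+\eta^{4A}\le4\eta^2.$$

*Lower tail.* By (F5) and (5), $\|\Delta_{\rm lo}\|_t\le\sum_{m\ge1}(t\eta)^{m/2}=1/15$. Markov's inequality gives
$$\mathbb P(\Delta<-\tfrac12)\le\mathbb P(|\Delta_{\rm lo}|\ge\tfrac14)+\mathbb P(|\Delta_{\rm hi}|\ge\tfrac14)\le e^{-t}+16\eta^{4A}.$$

*Conclusion.* As $\mathbb E\Delta=0$, the quantity to bound is $\mathbb E[\Delta-\log(1+\Delta)]$. The integrand is at most $\Delta^2$ when $\Delta\ge-1/2$. Otherwise it is at most $A$, because $1+\Delta\ge e^{-A}$. The expectation is therefore at most
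$$4\eta^2+Ae^{-t}+16A\eta^{4A}.$$
Finally, $Ae^{-t}\le e^{-t/2}\le8/t^2\le C\eta^2$ and $16A\eta^{4A}\le\eta^2$. ∎

## B EXPANSION OF THE LOG EVIDENCE

**Proof of Theorem 1.** Let $a_k=\mathbb E_{W\sim\pi^{\otimes k}}\log\nu_W(h)$. For each $j$ we prove two claims:

1. $\mathbb E(\nu_W(h)-\pi(h))^2\le1/k$ for $W\sim\pi^{\otimes k}$.
2. For $k\ge\kappa_j$, we have $a_{k+1}-a_k=\pi^{\otimes(k+1)}(g_k^h)$, where $g_k^h$ does not depend on $\pi$ and $0\le g_k^h\le CA^j/k^2$.

The logarithm is Lipschitz on $[e^{-A},1]$, so claim 1 gives $a_k\to\log\pi(h)$. Summing claim 2 then gives (2).

**Learned mean ($j=1$).** Here $\nu_W$ is the conditional law of each column $w_i$ given $\bar w$. Thus $\nu_W(h)$ is a conditional expectation of $k^{-1}\sum_ih(w_i)$, which proves claim 1.

Let $v=1-1/k$ and $F_k(x)=\log\int h\,d\mathcal N(x,vI)$. Let $\rho$ be the probability measure proportional to $h\cdot\mathcal N(x,vI)$, and write its mean as $x+z$. Differentiation gives $\nabla F_k(x)=z/v$. The bounds on $h$ give $\mathrm{KL}(\rho\|\mathcal N(x,vI))\le A$. Applying (F1) to $\theta\mapsto\langle z,\theta-x\rangle/v$ yields $\|z\|^2\le2vA$. So $F_k$ is $\sqrt{2A/v}$-Lipschitz.

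Let $Z\sim\mathcal N\big(0,I/(k(k+1))\big)$. Adding variances shows that $F_{k+1}(x)=\log\mathbb Ee^{F_k(x+Z)}$. For $W$ with $k+1$ columns, define
$$g_k^h(W)=F_{k+1}(\bar w)-\mathbb E_ZF_k(\bar w+Z).$$
By (F2), $0\le g_k^h\le A/(k^2-1)$. Under $\pi^{\otimes(k+1)}$, the vector $\bar w+Z$ is distributed as the average of $k$ samples from $\pi$. This proves claim 2.

**Learned mean and covariance ($j=2$).** Let $\mathcal O_k$ be the group of orthogonal $k\times k$ matrices that fix the all-ones vector $\mathbf 1$. If $O$ is Haar distributed on $\mathcal O_k$, then each $Oe_i$ is uniform on $U_k$.

A matrix of $k$ samples from $\pi=\mathcal N(\mu,\Sigma)$ has the form $W=\mu\mathbf 1^\top+\Sigma^{1/2}G$, where $G$ has i.i.d. standard Gaussian entries. Therefore
$$WO\sim\pi^{\otimes k}\quad\text{for every }O\in\mathcal O_k.\tag{6}$$
Since $\nu_W(h)=\mathbb E_O\,k^{-1}\sum_ih(WOe_i)$, claim 1 follows from (6) and Jensen's inequality.

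Now fix $W\in\mathbb R^{d\times(k+1)}$, and let $O$ be Haar distributed on $\mathcal O_{k+1}$. Let $W'$ consist of the first $k$ columns of $WO$, and define
$$g_k^h(W)=\log\nu_W(h)-\mathbb E_O\log\nu_{W'}(h).$$
By (6), $W'\sim\pi^{\otimes k}$ when $W\sim\pi^{\otimes(k+1)}$. So the mean of $g_k^h$ is $a_{k+1}-a_k$.

It remains to bound $g_k^h$. Identify $S^{k-1}$ with the unit sphere of $\mathbf 1^\perp\subset\mathbb R^{k+1}$, and parametrize $U_{k+1}$ by
$$u(x)=\frac{\mathbf 1}{k+1}+\sqrt{\frac k{k+1}}\,x,\qquad x\in S^{k-1}.$$
Put $f(x)=h(Wu(x))$, so that $\nu_W(h)=\mathbb Ef$.

Appending a zero identifies $U_k$ with $\{u\in U_{k+1}:u\perp e_{k+1}\}$. The matrix $O$ maps this set isometrically onto $\{u\in U_{k+1}:u\perp Oe_{k+1}\}$. Write $Oe_{k+1}=u(y)$, where $y$ is uniform on $S^{k-1}$. We have
$$\langle u(x),u(y)\rangle=\frac{1+k\langle x,y\rangle}{k+1},$$
which vanishes exactly when $\langle x,y\rangle=-1/k$. Hence $\nu_{W'}(h)=\mathsf M_{-1/k}f(y)$. Lemma 2 gives $0\le g_k^h(W)\le CA^2/k^2$ for every $W$, which proves claim 2. ∎

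## C OPTIMAL POPULATION RISK AND STATISTICAL ERROR

### C.1 Proof of Proposition 1

Let $\pi=\mathcal N(\theta_0,I)$. Given the task, compute $\hat\theta_\tau$ from a sample independent of $\mathcal D$. Apply (F1) with $\rho=\mathcal N(\hat\theta_\tau,I)$ and $f=\log h^{\rm all}_{\mathcal D}$. Taking expectations gives
$$\mathbb E[-\log\pi(h^{\rm all}_{\mathcal D})]\le N\mathcal R_\gamma^{\mathcal A}(\theta_0).$$
Also, $\pi(h^{\rm trn}_{\mathcal D})$ is a conditional density of the training labels given the inputs. Nonnegativity of the KL divergence gives $\mathbb E[-\log\pi(h^{\rm trn}_{\mathcal D})]\ge N_1H$. Subtracting and using (1), we obtain $N_2(\mathcal R^{\rm ba}(\pi)-H)\le N(\mathcal R_\gamma^{\mathcal A}(\theta_0)-H)$. ∎

### C.2 Proof of Theorem 2

Let $A=\lceil bN\rceil$. Both $h^{\rm trn}_{\mathcal D}$ and $h^{\rm all}_{\mathcal D}$ take values in $[e^{-A},1]$. Write $g_i^{\rm trn}$ and $g_i^{\rm all}$ for the functions that Theorem 1 assigns to them, and put
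$$\varphi_{\mathcal D}(W)=\log\nu_W(h^{\rm trn}_{\mathcal D})-\log\nu_W(h^{\rm all}_{\mathcal D}).$$
Since $e^{-bN_2}h^{\rm trn}_{\mathcal D}\le h^{\rm all}_{\mathcal D}\le h^{\rm trn}_{\mathcal D}$, we have $0\le\varphi_{\mathcal D}\le bN_2$. For $k\ge\kappa_j$, Theorem 1 gives
$$N_2\,\ell(\pi,\mathcal D)=\pi^{\otimes k}(\varphi_{\mathcal D})+\sum_{i\ge k}\pi^{\otimes(i+1)}\big(g_i^{\rm trn}-g_i^{\rm all}\big).\tag{7}$$
The series converges uniformly, and $\mathfrak R$ is subadditive. Applying Lemma 1 to each term gives
$$N_2\,\mathfrak R(\ell)\le\sqrt{\frac{2K}T}\Big(bN_2\sqrt k+CA^j\sum_{i\ge k}\frac{\sqrt{i+1}}{i^2}\Big)\le C\sqrt{\frac KT}\Big(bN_2\sqrt k+\frac{A^j}{\sqrt k}\Big).\tag{8}$$
Choose $k=\max\{\kappa_j,\lceil A^j/(bN_2)\rceil\}$. Then the second term is at most the first, and $k\le C\Gamma_j$. Hence $\mathfrak R(\ell)\le Cb\sqrt{\Gamma_jK/T}$, and (F3) gives (3).

For any fixed $\pi\in\Pi$ we have $\mathbb E\,\mathcal L^{\rm ba}(\hat\pi)\le\mathcal R^{\rm ba}(\pi)$. Therefore
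$$\mathbb E\,\mathcal E(\hat\pi)\le\mathbb E\sup_\Pi(\mathcal R^{\rm ba}-\mathcal L^{\rm ba})\le2\mathfrak R(\ell).\qquad∎$$

### C.3 Proof of Corollary 1

(a) Repeat Section C.2 with $h^{\rm all}_{\mathcal D}$ replaced by $h^{\rm trn}_{\mathcal D}(1+f_{\mathcal D})/2$ and $N_2$ replaced by 1. This is allowed because $(1+f_{\mathcal D})/2\in[e^{-b},1]$. If $\ell'\ge0$ is the resulting loss, the posterior mean of $f_{\mathcal D}$ equals $2e^{-\ell'}-1$. This is a 2-Lipschitz function of $\ell'$, so (F3) gives the claim.

(b) Let $h$ be $h^{\rm trn}_{\mathcal D}$ or $h^{\rm all}_{\mathcal D}$. Jensen's inequality gives $\pi(h)\ge e^{-bN}$ on $\Pi$, so $0\le\ell\le bN/N_2$. The function $\tilde h=(h+e^{-bN})/2$ takes values in $[e^{-A},1]$ with $A=\lceil bN\rceil+1$. The argument for (8), with $k=\kappa_j$, shows that $u=\log\pi(\tilde h)$ has
$$\mathfrak R(u)\le C\sqrt{K/T}\,\big(A\sqrt{\kappa_j}+A^j/\sqrt{\kappa_j}\big)\le CbN\sqrt{\Gamma_jK/T}.$$
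Now $\log\pi(h)=\log(2e^u-e^{-bN})$, which is 2-Lipschitz on the relevant range $u\ge-bN$. Apply contraction to both terms of (1), and then (F3). ∎

## D SHARP STATISTICAL ERROR

### D.1 Proof of Theorem 3

Let $m=\lceil N_2/2\rceil$ and $n=N-m$. Then $n\ge N_1$, and $n\ge N/2$ because $N_1\ge1$.

**The model.** Inputs are pairs $x=(i,a)\in[V]\times\{\pm1\}$, each with a set $S_x\subset\mathbb R^d$ chosen below. Let $p(1\mid x,\theta)$ equal $3/4$ on $S_x$ and $1/4$ elsewhere. Task $x$ always produces the example $(x,1)$. In terms of the odds $o=\pi(S_x)/(1-\pi(S_x))$, its loss is $\log4-G(o)$, where
$$G(o)=\frac1{N_2}\log\frac{1+3^No}{1+3^{N_1}o}$$
is increasing.

If $\pi(S_x)\le3^{-N}/10$, then $\pi(h^{\rm all})\le1.1\cdot4^{-N}$ and $\pi(h^{\rm trn})\ge4^{-N_1}$, so $G\le\log1.1$. If $\pi(S_x)\ge3^{-n}$, then
$$G\ge G(3^{-n})\ge\frac1{N_2}\log\frac{1+3^m}2\ge\frac{m\log2}{N_2}\ge\log1.1+\frac14.$$

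We will construct $\Pi=\{\pi_v:v\in\{\pm1\}^V\}$ so that
$$\pi_v(S_{i,v_i})=\alpha_+\ge3^{-n},\qquad\pi_v(S_{i,-v_i})=\alpha_-\le3^{-N}/10,\tag{9}$$
with $\alpha_\pm$ independent of $i$ and $v$. The loss of $\pi_v$ on task $(i,a)$ then takes two values. It is larger by at least $1/4$ when $a\ne v_i$.

**Reduction to testing.** We use Assouad's argument. Put $\eta=\frac13\min\{1,\sqrt{V/T}\}$. Under the task distribution $\mathcal T_v$, the index $i$ is uniform, and $a=v_i$ with probability $(1+\eta)/2$. The statistical error of $\pi_{\hat v}$ is at least $\eta/4$ times the fraction of indices with $\hat v_i\ne v_i$.

If $v$ and $v'$ differ in one sign, the laws of the $T$ datasets have KL divergence
$$\frac TV\,\eta\log\frac{1+\eta}{1-\eta}\le\frac{3T\eta^2}V\le\frac13.$$
By Pinsker's inequality, their total variation distance is at most $1/2$. For uniform $v$, every algorithm therefore has $\mathbb P(\hat v_i\ne v_i)\ge1/4$ for each $i$. So some $v$ gives $\mathbb E\,\mathcal E\ge\eta/16$. It remains to achieve (9).

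**(a) Gaussian priors.** Let $\bar\Phi$ be the standard Gaussian upper tail. Define $r>r_0>0$ by
$$\bar\Phi(r)=3^{-N}2^{-m}/10,\qquad\bar\Phi(r_0)=3^{-n}.$$
Since $-(\log\bar\Phi)'(t)\ge t$, we have $r^2-r_0^2\le2\log(10\cdot6^m)\le9m$. The bound $\bar\Phi(t)\ge e^{-t^2}/7$ for $t\ge0$ gives $r_0^2\ge n\log3-\log7$. Also $r_0>0.4$. Together these give $r_0^2\ge n/20\ge N/40$.

To *tilt* a coordinate is to replace its law $\mathcal N(0,1)$ by $\mathcal N(r-r_0,1)$ when $j=1$, and by $\mathcal N(0,r^2/r_0^2)$ when $j=2$. A tilted coordinate exceeds $r$ with probability $3^{-n}$. The KL costs of the two tilts are
$$\frac{(r-r_0)^2}2\le\frac{(9m)^2}{8r_0^2},\qquad\frac12\Big(\frac{r^2}{r_0^2}-1-\log\frac{r^2}{r_0^2}\Big)\le\frac{(9m)^2}{4r_0^4}.$$
So one tilt costs at most $C_1m^2/N^j$, for an absolute constant $C_1$.

Let $B=\lfloor KN^j/(C_1m^2)\rfloor$, which is at least 1 by the hypothesis on $K$. Use the coordinates $\theta_{\beta,z}$ with $\beta\in[B]$ and $z\in\{\pm1\}^m$. Let $V=Bm\ge cKN^j/N_2$, and write indices as $i=(\beta,l)\in[B]\times[m]$. Define
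$$S_{(\beta,l),a}=\{\theta:\ \theta_{\beta,z}>r\text{ for some }z\text{ with }z_l=a\}.$$
The prior $\pi_v$ tilts one coordinate in each block $\beta$, namely the one with $z=(v_{\beta,1},\dots,v_{\beta,m})$. Thus $\pi_v\in\mathcal G_j(K)$.

The set $S_{i,v_i}$ involves exactly one tilted coordinate, so its mass is at least $3^{-n}$. The set $S_{i,-v_i}$ involves none, so its mass is at most $2^{m-1}\bar\Phi(r)\le3^{-N}/10$. By symmetry, neither mass depends on $i$ or $v$. This proves (9).

**(b) General priors.** Let $V=\lfloor3^{N/2}/(5N)\rfloor$, which is at least 1 for $N\ge7$. Take $2V$ disjoint intervals $S_{i,a}\subset\mathbb R$, each of $\pi_0$-mass $3^{-N}/10$. Set
$$\pi_v=(1-V3^{-n})\,\pi_0+3^{-n}\sum_i\pi_0(\,\cdot\mid S_{i,v_i}).$$
Then (9) holds. By convexity, $\mathrm{KL}(\pi_v\|\pi_0)\le V3^{-n}\log(10\cdot3^N)\le1$. ∎

### D.2 Proof of Theorem 4

Fix $\pi\in\mathcal G_j(K)$, and draw one more independent dataset $\mathcal D_{T+1}$. Note that $-\log q_W(\mathcal D)=\varphi_{\mathcal D}(W)$. Convexity, telescoping and (F1) give, in turn,
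$$\begin{aligned}
N_2\,\mathbb E\,\mathcal R(\bar q)&\le\frac1{T+1}\sum_{t=0}^T\mathbb E\Big[-\log\int q_W(\mathcal D_{t+1})\,dQ_t\Big]\\
&=\frac1{T+1}\,\mathbb E\Big[-\log\int\prod_{\tau=1}^{T+1}q_W(\mathcal D_\tau)\,d\pi_0^{\otimes k}\Big]\\
&\le\mathbb E\,\pi^{\otimes k}(\varphi_{\mathcal D})+\frac{kK}{T+1}.
\end{aligned}$$
By (7), $\pi^{\otimes k}(\varphi_{\mathcal D})\le N_2\,\ell(\pi,\mathcal D)+CA^j/k$. Substituting the value of $k$ finishes the proof. ∎

## E COMPARISON WITH MAML

**Proof of Theorem 5.** Write $\theta=(w_0,w_1,\dots,w_d)$. An input is $x=(i,a,\beta,z)$ with $i\in[d]$, $a\in\{\pm1\}$, $\beta\in\mathbb R$ and $z\in[2N_1]$. Its pre-activation is
$$t=a(w_0+w_i-\beta).$$
For each subset $E\subset[2N_1]$ of size $N_1$, choose a closed interval $J_E\subset[-1/2,-1/4]$. Take these intervals disjoint, nonempty, and of total length at most $1/N_1$. The model is
$$p(1\mid x,\theta)=\tfrac14+\tfrac12\min\{1,\max\{0,t\}\}+\tfrac12\,\mathbb 1\{t\in J_E\text{ for some }E\ni z\}.$$

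The task distributions are indexed by $v\in\{\pm1\}^d$ and $\beta\in\{\pm5\sqrt N\}$. A task is a uniform index $i$. Its examples are $x=(i,v_i,\beta,z)$, with $z$ uniform, and $y=1$.

**(a)** At $\theta_0=(\beta,v)$ every task has $t=1$. Neither method moves, and the risk is $\mathcal R^*$.

Now take $\theta_0=(\beta,v/\sqrt d)$, for which $\|\theta_0\|^2/2\le13N$ and $t\in(0,1)$. The derivative of the loss in $t$ is at most $-2/3$, and $\|\nabla_\theta t\|^2=2$. One step of size 1 therefore raises $t$ above 1, where the risk is $\mathcal R^*$.

**(b)** Fix $\beta$ and draw $v$ uniformly. With probability at least $1/2$, the test index $i$ does not occur among the training tasks. In that case $v_i$ is a fair sign independent of the algorithm's output. So with probability at least $1/4$, the initial pre-activation $t_0$ is at most 0. Consider this event.

For MAML the gradient is zero, so $t$ stays at $t_0$.

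For iMAML a minimizer exists, because the objective is coercive and lower semicontinuous. Reaching pre-activation $t$ costs a least penalty of $\lambda(t-t_0)^2/2$. Take a set $E$ containing the training values of $z$, and a point $t_E\in J_E$. This point has the least possible training loss. It also satisfies $|t_E-t_0|<t-t_0$ for every $t>1/2$. So every minimizer has $t\le1/2$.

In both cases $p(1\mid x,\hat\theta_\tau)\le1/2$ for at least half the values of $z$. The expected excess risk is thus at least $\frac14\cdot\frac12\log\frac32>\frac1{20}$. Some $v$ attains at least this average.

**(c)** The prior $\pi^*=\mathcal N((\beta,0,\dots,0),I)$ belongs to $\mathcal G_1(13N)$. Under it, $t\sim\mathcal N(0,2)$ for every task. This law has density at most 1, and $\alpha=\mathbb P(t\ge1)>1/5$. Hence
$$(4/3)^N\,\pi^*(h^{\rm all})\ge\alpha.$$
Splitting the line into $[1,\infty)$, $[0,1]$, the intervals $J_E$, and the rest gives
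$$(4/3)^{N_1}\,\pi^*(h^{\rm trn})\le\alpha+\int_0^1\Big(\frac{1+2t}3\Big)^{N_1}dt+\frac1{N_1}+3^{-N_1}\le\alpha+\frac3{N_1}.$$
By (1), $\mathcal R^{\rm ba}(\pi^*)\le\mathcal R^*+15/(N_1N_2)$. Theorem 2 with $j=1$, $K=13N$ and $b=\log4$ bounds the expected statistical error by $CN/\sqrt{N_2T}$. ∎
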